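# Vote-UCB: Matching Additive Regret Bounds using One-Armed Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which finite-time regret guarantees can be achieved in the stochastic multi-armed bandit (MAB) problem, and by which algorithms. Consider a bound with one term per arm, where each term depends on the arm's gap and on its variance or any other feature of its law. For any dominated reward model, under a monotonicity and a normalization condition, we show that if some policy meets the bound, then an index policy, Vote-UCB, meets it on every instance up to universal constants. Whether the bound is achievable is decided by a stopping problem for a single arm. Vote-UCB also turns any two-armed policy with horizon $T/K$ into a $K$-armed policy with horizon $T$, with an instance-wise guarantee. For worst-case regret we allow every arm its own dominated model with an arbitrary set of means in $[0,1]$. We prove a minimax counterpart of Gittins' theorem: up to a universal constant, index policies are optimal and independent priors are least favourable. All results hold for every $K$ and $T$.

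## 1 Introduction

A learner in the stochastic MAB problem faces $K\ge2$ arms for $T\ge2$ timesteps. Arm $i$ has an unknown law $\nu_i$ with mean $r_i$, and each pull returns an independent draw from that law. Let $*$ be an optimal arm and $r^*$ its mean, and put $\Delta_i=r^*-r_i$ and $\Delta=\min_{i\ne*}\Delta_i$. If $z_i(t)$ counts the pulls of arm $i$ in the first $t$ timesteps, the expected regret is
$$R_T(\nu)=\sum_{i=1}^K\Delta_i\,\mathbb E[z_i(T)].$$

Mukherjee et al. (2018) proposed the EUCBV algorithm, aiming at gap-dependent regret of order $K\sigma_{\max}^2\log(T\Delta^2/K)/\Delta$ and gap-independent regret of order $\sqrt{KT}$. Their paper is one of many that choose a reward model and a target bound, and then design a confidence index for it. Two general questions lie behind this work. Which targets can be reached at a finite horizon? Is anything lost by searching only among index policies?

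### 1.1 Related Work

Lai and Robbins (1985) and Burnetas and Katehakis (1996) identified the optimal regret as $T\to\infty$. Finite-time guarantees have been obtained one model at a time. Examples are UCB1 (Auer et al. 2002), UCBV (Audibert et al. 2009), MOSS (Audibert and Bubeck 2009) and AdaUCB (Lattimore 2018). The decision-estimation coefficient (Foster et al. 2021) applies to general classes, but its upper and lower bounds differ by a measure of estimation complexity.

The closest work is by Ramdas (2026). He shows that a policy attains the Burnetas–Katehakis constant throughout a model exactly when a suitable two-arm asymptotic e-process exists. That equivalence has the sharp constant, but it concerns each fixed instance as $T\to\infty$. Ours loses a constant and is uniform over the instance, $K$ and $T$.

Gittins (1979) proved that an index policy is optimal for independent priors and discounted rewards. Cohen and Treetanthiploet (2019) give a version under model uncertainty, with a relaxed notion of optimality. Gore and Kalyanakrishnan (2026) study the limitations of indices that use only an arm's own history.

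### 1.2 Our Contributions

We prove three reductions, which Table 1 compares with earlier results.

1. Theorem 1 characterizes the achievable additive bounds through one-armed tests, and shows that Vote-UCB attains each of them.
2. Theorem 2 lifts an arbitrary two-armed policy to $K$ arms. It accounts for the ratio $T/K$ in the bounds of MOSS and EUCBV.
3. Theorem 3 treats every product of dominated models. It yields a formula for the minimax regret and a direct-sum law.

**Table 1: Optimality results for stochastic bandits**

| Result | Models | Guarantee | Accuracy |
|---|---|---|---|
| Gittins (1979) | independent priors | Bayesian, discounted | exact |
| MOSS, AdaUCB | bounded, Gaussian | particular bounds | constant factor |
| Ramdas (2026) | general | instance-wise, $T\to\infty$ | $1+o(1)$ |
| Theorem 1 | dominated | any anchored additive bound | constant factor |
| Theorem 3 | dominated, one per arm | worst case | constant factor |

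Several ingredients have precedents. Ramdas also extracts a test from a policy by supplying it with comparison arms. Embedding one problem among independent copies is the direct-sum method of Bar-Yossef et al. (2004). Splitting the regret according to the lowest index of the optimal arm comes from the analysis of MOSS. Our vote is a form of isotonic regression, and running copies at decreasing speeds is related to Luby et al. (1993).

Section 2 describes the algorithm, Section 3 states the results and Section 4 proves them. Section 5 gives two examples and Section 6 concludes. Section 7 is the Appendix.

## 2 Algorithm: Vote-UCB

**2.1 Notations:** A *model* $\mathcal P$ is a nonempty set of laws $P$ with means $r(P)\in[0,1]$. The rewards need not be bounded. A model is *dominated* if its laws have densities with respect to one $\sigma$-finite measure. This covers the usual parametric families and all laws on the rationals. Other laws can be rounded to the rationals without bias, with an arbitrarily small change in variance. We write $\asymp$ for equality up to universal constant factors.

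An *index policy* gives arm $i$ a number $U_i(m)$ that depends only on its first $m$ rewards and its own independent random seed. It pulls the arm with the largest $U_i(z_i)$, breaking ties by label. The index functions may depend on $K$, $T$ and the models.

A *test* is a randomized stopping time $\tau\in\{0,\dots,T\}$ for the rewards of one arm. It *rejects* if $\tau<T$, and it is *running* after $m$ rewards if $\tau>m$. To run tests *in series* is to run them successively on fresh rewards and truncate the total length at $T$. Expected lengths then at most add, and rejection probabilities at most multiply.

**2.2 The algorithm:** Let $\Lambda=\{1/T,2/T,\dots,1\}$. The test for a level $\lambda\in\Lambda$ is meant to reject when the arm's mean is below $\lambda$. Tests at different levels may contradict each other, so the index reconciles them by a vote. The vote avoids a union bound over levels, which would require knowing how accurately the arm can be estimated.

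> **Algorithm 1: Vote-UCB**
>
> **Input:** Horizon $T$ and tests $\tau_\lambda$, $\lambda\in\Lambda$.
>
> **Initialization:** For each arm and level, start two copies of $\tau_\lambda$ in series. All levels of an arm read the same rewards.
>
> **For** $t=1,\dots,T$:
>
> 1. For each arm, a level votes $+1$ if its series is running and $-1$ otherwise.
> 2. Let $U_i$ be the smallest $g\in\{0\}\cup\Lambda$ that maximizes the sum of arm $i$'s votes over the levels $\lambda\le g$.
> 3. Pull the arm with the largest $U_i$ and pass the reward to its tests.

## 3 Main Results

An *additive bound* is a function
$$B(\nu)=a(\nu_*,\Delta)+\sum_{i\ne*}b(\nu_i,\Delta_i),$$
where $a,b:\mathcal P\times[0,1]\to[0,\infty]$ are nonincreasing in the gap. Let $\widetilde B(\nu)$ be the same expression with all gaps divided by $32$.

We call $B$ *anchored* if every level has an easiest law. Precisely, we require a function $\beta\ge1/(2K)$ with $a(P,\cdot),b(P,\cdot)\ge\beta$ for all $P$, and laws $Z_\lambda\in\mathcal P$ such that
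$$r(Z_\lambda)=\lambda,\qquad a(Z_\lambda,\cdot)=b(Z_\lambda,\cdot)=\beta\qquad(\lambda\in\{0\}\cup\Lambda).$$

**Theorem 1 (Gap-Dependent Bounds).** *Let $\mathcal P$ be dominated and let $B$ be an anchored additive bound.*

*(i) Suppose some policy has $R_T(\nu)\le B(\nu)$ for all $\nu\in\mathcal P^K$ with a unique optimal arm. Then each $\lambda\in\Lambda$ has a test such that, for all $P,Q\in\mathcal P$,*
$$x\,\mathbb E_P[\tau_\lambda]\le8\,b(P,x)\qquad\text{if }x=\lambda-r(P)>0,\tag{1}$$
$$Ty\,\mathbb P_Q(\tau_\lambda<T)\le4\big(a(Q,y)+K\beta(\lambda)\big)\qquad\text{if }y=r(Q)-\lambda>0.\tag{2}$$

*(ii) With any tests satisfying (1) and (2), Vote-UCB has $R_T(\nu)\le776\,\widetilde B(\nu)$ for all $\nu\in\mathcal P^K$.*

*Proof (Outline).* We place the tested arm among simulated arms and run the given policy. Difficult simulated arms share the regret with the tested arm, which makes the test fast. They also enlarge the permitted regret, which makes it less reliable. Mixing them with easy arms in the right proportion gives both (1) and (2). ∎

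*Discussion:* For the usual bounds, which vary polynomially with the gaps, $\widetilde B=O(B)$. Conditions (1) and (2) are then necessary and sufficient up to constants.

If the terms depend only on the gaps, any laws with the required means serve as anchors. For example, $a=b=\sqrt{T/K}$ gives $B=\sqrt{KT}$. For variance-dependent bounds the anchors are point masses. The UCBV bound has $b(P,x)=10(\sigma^2(P)/x+2)\log T$, and adding $a=\beta=20\log T$ at most doubles it. Apart from anchoring, the dependence on the law is unrestricted. The theorem therefore also covers adaptation to unknown ranges, moments and tail exponents.

The next theorem needs neither domination nor an additive bound.

**Theorem 2 (From Two Arms to $K$ Arms).** *Let $\pi$ be any two-armed policy with horizon $n=\lceil T/K\rceil$, and let $Z_\lambda$, $\lambda\in\Lambda$, be any laws with $r(Z_\lambda)=\lambda$. With $\max\emptyset=0$, put*
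$$\rho(P,x)=\max\{R_n^\pi(P,Z_\lambda):\lambda\in\Lambda,\ |\lambda-r(P)|\ge x\}.$$
*There are tests, obtained by simulating $\pi$, with which Vote-UCB satisfies, on every instance,*
$$R_T(\nu)\le2240\,K\max_i\rho(\nu_i,\Delta/32)+33.$$

*Discussion:* A single policy inherits all the guarantees of $\pi$. Suppose that $\rho(P,x)$ is of order $\min\{\sqrt n,\ v(P)\log(3+nx^2)/x\}$ for some function $v$ of the law. For $T\ge K$, the lifted regret is then of order
$$1+\min\Big\{\sqrt{KT},\ \frac{K\max_iv(\nu_i)\log(3+T\Delta^2/K)}{\Delta}\Big\}.$$
This is the shape sought for EUCBV, without its condition $T\ge K^{2.4}$.

We now give each arm its own model. For a class $\mathcal E=\mathcal P_1\times\dots\times\mathcal P_K$, define:

- $R^{\star}(\mathcal E,T)$, the infimum over policies of $\sup_{\nu\in\mathcal E}R_T(\nu)$;
- $R^{\rm ind}(\mathcal E,T)$, the same infimum over index policies;
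- $R^{\otimes}(\mathcal E,T)$, the supremum of the optimal Bayes regret over finitely supported independent priors $\Pi_1\otimes\dots\otimes\Pi_K$.

**Theorem 3 (Gap-Independent Bounds).** *There is a universal constant $C$ such that, for all dominated models $\mathcal P_1,\dots,\mathcal P_K$,*
$$R^{\otimes}(\mathcal E,T)\le R^{\star}(\mathcal E,T)\le R^{\rm ind}(\mathcal E,T)\le C\,R^{\otimes}(\mathcal E,T).$$

*Proof (Outline).* Without anchors, there may be no law near a level to compare with, and an arm may be impossible to test. We show that an untestable arm forces all the other arms to have cheap and reliable tests. Its own index can then be lowered without testing it at that level. ∎

**Corollary 1 (Minimax Formula).** *Let $\gamma=1-1/T$. Let $\theta_i(\lambda)\in\{0,1,\dots,\infty\}$ be the number of pulls until the Gittins index of arm $i$, for prior $\Pi_i$ and discount $\gamma$, is first at most $\lambda$. Under the assumptions of Theorem 3,*
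$$R^{\star}(\mathcal E,T)\asymp T\sup_{\Pi_1,\dots,\Pi_K}\int_0^1\Big(\prod_i\mathbb E_{\Pi_i}\big[\gamma^{\theta_i(\lambda)}\big]-\prod_i\Pi_i(r\le\lambda)\Big)d\lambda,$$
*where the priors are finitely supported.*

**Corollary 2 (Direct Sum).** *For every dominated model and all $K,n\ge2$,*
$$R^{\star}(\mathcal P^K,Kn)\asymp K\,R^{\star}(\mathcal P^2,n).$$

*Discussion:* Product classes are the *unstructured* classes of Lattimore and Szepesvári (2020). They include arms with different variance budgets, means restricted to a discrete set, and arm-wise neighbourhoods of a given instance. Theorem 3 thus covers bounded, logarithmic and polynomial regret with the same constant.

## 4 Proofs

We begin with four lemmas, whose proofs are in the Appendix.

**Lemma 1.** *Fix an instance, numbers $b_i\ge0$ and $h\ge1/T$. Suppose that, for $\lambda\in\Lambda$:*

- *$x\,\mathbb E_{\nu_i}[\tau_\lambda]\le b_i$ whenever $\Delta_i>h$ and $x=\lambda-r_i\ge\Delta_i/8$;*
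- *$y\,\mathbb P_{\nu_*}(\tau_\lambda<T)\le h$ whenever $\lambda\ge r^*/8$ and $y=r^*-\lambda\ge\Delta/32$.*

*Then Vote-UCB has $R_T(\nu)\le64\sum_{i\ne*}b_i+33Th$.*

**Lemma 2.** *Let $\mathcal L,\mathcal H$ be subsets of a dominated model, let $\delta\ge0$, and let $f$ be real valued. Suppose no test has both $\mathbb P_Q(\tau<T)\le\delta(Q)$ for all $Q\in\mathcal H$ and $\mathbb E_P[f(P,\tau)]\le0$ for all $P\in\mathcal L$. Then there are a finite $F\subseteq\mathcal H$ and a finitely supported prior $\alpha$ on $\mathcal L$ such that every test meeting the constraints for $F$ has $\mathbb E_\alpha[f(P,\tau)]>0$.*

For the other two lemmas, fix a *resolution* $\epsilon>0$ and measure means and regret in units of $\epsilon$. At a real level $\lambda$, a law is *low* if $x=\lambda-r(P)\ge1$ and *high* if $y=r(P)-\lambda\ge1$. For $s\in[2,\infty]$, a test is *$s$-valid* if it rejects each high law with probability at most $1/\min(s,y)$. Its *cost* is the supremum of $x\,\mathbb E_P[\tau]$ over low laws, or zero if there are none.

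Let $c_i(\lambda,s)$ be the least cost of an $s$-valid test for $\mathcal P_i$. The minimum is attained (Section 7.2). Let $\lambda_0=\max_i\inf_{P\in\mathcal P_i}r(P)$, and let $i_0$ be a maximizing arm.

The class is *$C_1$-testable* if the following hold for every $\lambda\ge\lambda_0$.

- **(T1)** If $\mathcal P_j$ contains a law with mean in $[\lambda,\lambda+\frac12]$, then $\sum_{i\ne j}c_i(\lambda,\infty)\le C_1T$.
- **(T2)** For each nonempty set $S$ of arms, $\sum_{i\in S}c_i(\lambda,2)\le C_1T+2\max_{i\in S}c_i(\lambda,2)$.
- **(T3)** If $2\le s<\infty$ and $c_e(\lambda,2)>C_1sT$ for an arm $e$, then $\sum_{i\ne e}c_i(\lambda,s)\le C_1T$.

**Lemma 3.** *There is a universal $C_0\ge1$ with the following property. If $c=c_i(\lambda,s)>0$, there are a finite set $F$ of high laws and a finitely supported prior $\alpha$ on low laws such that every test with $\mathbb P_Q(\tau<T)\le1/(8\min(s,y))$ for $Q\in F$ has $\mathbb P_\alpha(x\tau>c/C_0)>3/4$.*

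**Lemma 4.** *If $R^{\otimes}(\mathcal E,T)\le T/160$ in units of $\epsilon$, then $\mathcal E$ is $4C_0$-testable.*

We also use *majority repetition*. Repeat independent trials with success probability $q$ until the successes outnumber the failures. By the gambler's ruin formulas, this stops with probability at most $2q$. If $q\ge3/4$, it takes at most two trials in expectation.

### Proof of Theorem 1

**Part (i).** Permuting the arms uniformly at random preserves the bound, so we may take the policy to be symmetric. Fix $\lambda$. Laws with $b(P,x)=\infty$ impose no condition in (1). Let $\alpha$ be any finitely supported prior on the remaining laws with $r(P)<\lambda$, and put $\bar b=\mathbb E_\alpha[b(P,x)]$. By Lemma 2, it suffices to find a test satisfying (2) and $\mathbb E_\alpha[x\tau]\le8\bar b$.

Since $x\le\lambda$, we have $\bar b\ge\beta(\lambda)>0$. Let $\alpha'$ draw from $\alpha$ with probability $p=\beta(\lambda)/\bar b$ and return $Z_0$ otherwise. Then
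$$\mathbb E_{\alpha'}[b(P,x)]\le2\beta(\lambda).$$

Run the policy with the tested arm as arm 1, a simulated $Z_\lambda$ as arm 2, and simulated arms $3,\dots,K$ whose laws are drawn independently from $\alpha'$. Reject as soon as the simulated arms have received $T/2$ pulls in total. If they never do, set $\tau=T$. In both cases $\tau\le2z_1(T)$.

Suppose the law of arm 1 is also drawn from $\alpha'$. Arm 2 is then the unique optimal arm, and its term $\beta(\Delta)$ is at most the sum of the other terms. The average regret is therefore at most $4(K-1)\beta(\lambda)$. By symmetry, arm 1 contributes at most $4\beta(\lambda)$. Hence $p\,\mathbb E_\alpha[xz_1(T)]\le4\beta(\lambda)$, which gives $\mathbb E_\alpha[x\tau]\le8\bar b$.

Suppose instead that arm 1 has law $Q$ with $y>0$. By monotonicity of $b$, the average regret is at most
$$a(Q,y)+\beta(y)+2(K-2)\beta(\lambda)\le2\big(a(Q,y)+K\beta(\lambda)\big).$$
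A rejection incurs regret at least $Ty/2$. This proves (2).

**Part (ii).** Assume $\widetilde B(\nu)<\infty$. A level $\lambda\ge r^*/8$ is at least every $\Delta_i/32$, so $K\beta(\lambda)\le\widetilde B(\nu)$. Lemma 1 therefore applies with $b_i=8b(\nu_i,\Delta_i/8)$ and $h=8\widetilde B(\nu)/T\ge1/T$. The regret is at most $(512+264)\widetilde B(\nu)$. ∎

### Proof of Theorem 2

A *duel* at level $\lambda$ runs $\pi$ for $n$ steps on the tested arm and a simulated $Z_\lambda$. The tested arm wins if it gets more than $n/2$ pulls, and loses otherwise. The test repeats duels on fresh rewards and rejects when losses outnumber wins. Its length is truncated at $T$.

Put $\bar\rho=\max_i\rho(\nu_i,\Delta/32)$ and $h=\max(64\bar\rho/n,1/T)$. Let $\Delta_i>h$ and $x=\lambda-r_i\ge\Delta_i/8$. A duel uses at most $\bar\rho/x$ rewards of arm $i$ in expectation, so the arm wins with probability at most $2\bar\rho/(nx)\le1/4$. Majority repetition and Wald's identity give $x\,\mathbb E[\tau_\lambda]\le2\bar\rho$.

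For positive $y=r^*-\lambda\ge\Delta/32$, the optimal arm loses a duel with probability at most $2\bar\rho/(ny)$. It is rejected with probability at most $4\bar\rho/(ny)\le h/y$. Now apply Lemma 1 with $b_i=2\bar\rho$ and use $T/n\le K$. ∎

### Proof of Theorem 3

The first two inequalities are immediate. For the third, take any $\epsilon>160R^{\otimes}/T$. By Lemma 4, it suffices to show that a $C_1$-testable class, with $C_1\ge1$, has an index policy with regret $O(T)$ in units of $\epsilon$. Implied constants below depend only on $C_1$.

**Combining tests.** If $D\ge2$ and $\lambda\le\lambda'\le\lambda+D$, then
$$c_i(\lambda,\infty)\le2c_i(\lambda',\infty)+c_i(\lambda,2D),\qquad c_i(\lambda,2D)\le2D\,c_i(\lambda,2).\tag{3}$$
For the first inequality, run the three tests on its right side in series. If $y\le2D$, the last one rejects with probability at most $1/y$. If $y>2D$, the first two both reject with probability at most $(2/y)^2\le1/y$. A law that is low at $\lambda$ is low at $\lambda'$, with $x$ at least as large, which bounds the cost. For the second inequality, run $\lceil\log_22D\rceil$ copies in series.

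**Stuck arms.** Let $G=\{\lambda_0,\lambda_0+1,\dots\}\cap[0,1/\epsilon]$. Let $M_i$ be the set of means that occur in the models of arms other than $i$. For $\lambda\in G$, put
$$u_i(\lambda)=\inf\big(M_i\cap[\lambda,\infty)\big),\qquad D_i(\lambda)=u_i(\lambda)-\lambda+2.$$
When $u_i(\lambda)$ is finite, (T1) gives $c_i(u_i(\lambda),\infty)\le C_1T$.

Call arm $e$ *stuck* at $\lambda$ if $c_e(\lambda,2)>4C_1D_e(\lambda)T$. In that case $u=u_e(\lambda)$ and $D=D_e(\lambda)$ are finite, and we claim:

- **(S1)** $\sum_{i\ne e}c_i(\lambda,\infty)\le3C_1T$. In particular, no other arm is stuck at $\lambda$.
- **(S2)** $M_e$ does not meet the interval $(\lambda-D,u)$.

To prove (S1), note that $\mathcal P_e$ contains a law with mean $\lambda'\in[\lambda,\lambda+2D]$. Otherwise two copies of its optimal test at $u$, in series, would be $\infty$-valid at $\lambda$ with cost at most $2C_1T$. Apply the first inequality of (3) with $2D$ in place of $D$. Then use (T1) at $\lambda'$ and (T3) with $s=4D$.

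To prove (S2), suppose $v\in M_e$ lies in the interval. Then $v<\lambda$. Put $v'=\max(v,\lambda_0)$. We have $c_e(v',\infty)\le C_1T$: this follows from (T1) unless $v'=\lambda_0$ and $e=i_0$, and in that case there are no low laws. The optimal test at $v'$ is also $\infty$-valid at $\lambda$. Its cost there is at most $(C_1+D+1)T\le4C_1DT$, a contradiction.

**The policy.** For $\lambda\in G$, let $\zeta_{i,\lambda}$ be four copies in series of an optimal $\infty$-valid test for arm $i$. This test is taken at level $\lambda$ if the arm is not stuck at $\lambda$, and at level $u_i(\lambda)$ if it is. Stuck levels with the same $u_i(\lambda)$ share one test, including its randomization. Set $\zeta_{i_0,\lambda_0}=T$, which is valid and has cost zero. All levels of an arm read the same rewards.

A rejected level $\lambda$ has value $\lambda+\frac12$ if the arm is stuck there, and value $\lambda$ otherwise. The index of an arm is the least value among its rejected levels, or $+\infty$ if there are none. The index of $i_0$ is always at least $\lambda_0+1$.

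**Cost of one level.** Fix an instance. For $\lambda\in G$ with $\lambda\le r^*$, define
$$V_\lambda=\sum_{i:\,r_i\le\lambda-1}(\lambda-r_i)\,\zeta_{i,\lambda},\qquad g=r^*-\lambda+2.$$
Then
$$\mathbb E[V_\lambda]=O(g^2T).\tag{4}$$
Indeed, if some arm other than $*$ is stuck at $\lambda$, (S1) gives $\mathbb E[V_\lambda]\le16C_1T$. Otherwise every $i\ne*$ has $c_i(\lambda,2)\le4C_1gT$, because $D_i(\lambda)\le g$. By (T2), these costs sum to $O(gT)$. Then (3), with $\lambda'=r^*$ and $D=g$, and (T1) give (4).

If $z_i(T)\le\zeta_{i,\lambda}$ for all $i\ne*$, then
$$\sum_i\Delta_iz_i(T)\le T(r^*-\lambda+1)+V_\lambda.\tag{5}$$
This holds whenever some arm's index stays at least $\lambda+1$. In particular, it always holds for $\lambda=\lambda_0$.

Let $L$ be the lowest level with $\zeta_{*,L}<T$, or $+\infty$ if there is none. It is independent of each $V_\lambda$. We distinguish three cases.

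**Case (a): $L>r^*$.** Use (4) and (5) at the largest level of $G$ not exceeding $r^*$. The contribution to the regret is $O(T)$.

**Case (b): $L=\ell\le r^*$, and $*$ is not stuck at $\ell$.** With $y=r^*-\ell$, this event has probability at most $\min(1,y^{-4})$. By (4) and (5) at $\max(\ell-1,\lambda_0)$, the conditional regret is $O((y+3)^2T)$. The sum over $\ell$ is $O(T)$.

**Case (c): $L=\ell\le r^*$, and $*$ is stuck at $\ell$.** Put $u=u_*(\ell)$ and $y=\max(r^*-u,0)$. This event has probability at most $\min(1,y^{-4})$. The index of $*$ stays at least $\ell+\frac12$, and no other arm is stuck at $\ell$. Hence $z_i(T)\le\zeta_{i,\ell}$ for all $i\ne*$.

By (S2), each other arm has either $r_i\ge u$ or $r_i\le\ell-D_*(\ell)$. In the first case $\Delta_i\le y$, and in the second $\Delta_i\le y+2(\ell-r_i)$. By (S1), the conditional regret is at most
$$Ty+2\,\mathbb E[V_\ell]\le(y+24C_1)T.$$

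Since tests are shared, each $u$ arises from at most one possible value of $L$. If $u<u'$ arise from levels $\ell,\ell'\le r^*$, then (S2) at $\ell'$ gives $u\le\ell'-2$. The values of $u$ are therefore at least two apart, and at most one exceeds $r^*$. The sum over them is $O(T)$.

Adding the three cases completes the proof. ∎

## 5 Examples

**Example-1 (The stated EUCBV bound):** Theorem 1 of Mukherjee et al. (2018) charges a deterministic suboptimal arm only $\Delta_i+o(1)$, while giving logarithmic regret on every fixed instance. No policy can do both.

Take two deterministic arms with rewards $1/2$ and $0$. For large $T$, the second arm would be pulled at most twice with probability at least $1/2$. If it is replaced by a Bernoulli arm with mean $3/4$, the same event has probability at least $1/32$, and the regret is linear. Condition (2) records this constraint in general. None of our proofs uses the analysis of EUCBV.

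**Example-2 (Additivity cannot be dropped):** For unit-variance Gaussian rewards, AdaUCB attains both $O(\sum_{i\ne*}\log T/\Delta_i)$ and $O(\sqrt{KT})$, whereas MOSS does not (Lattimore 2018). The failure extends to all index policies, so Theorem 1 is false for the minimum of two additive bounds.

**Proposition 1.** *Fix $A>0$, and let $T=K^4$ with $K$ sufficiently large. Consider unit-variance Gaussian arms with means in $[0,1]$. An index policy with $R_T(\nu)\le A\sum_{i\ne*}\log T/\Delta_i$ on all instances has worst-case regret at least $\frac1{32}\sqrt{KT\log K}$.*

*Proof.* Let $x=\sqrt{K\log K/T}$ and $m=T/(8K)$. Under an index policy, the relative order of the pulls of two arms is unaffected by the other arms. Let $E_i$ be the event that, when only arms $1$ and $i$ are run, arm 1 reaches $\lceil T/2\rceil$ pulls while arm $i$ has at most $m$.

Give arm 1 mean $1/2$, arm $i$ mean $1/2+x$, and the rest mean $0$. On $E_i$ the regret is at least $xT/2$. Since $Kx\le1$, the assumed bound gives $\mathbb P(E_i)\le24A/K$.

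Now give every arm except arm 1 the mean $1/2-x$, and call the resulting law $\mathbb P'$. The event $E_i$ depends only on arm 1 and on the seed and first $\lfloor m\rfloor$ rewards of arm $i$. The divergence between the two laws of these data is at most $2x^2m=\frac14\log K$. By data processing,
$$\mathbb P'(E_i)\log\frac K{24A}\le\tfrac14\log K+\log2,$$
so $\mathbb P'(E_i)\le1/2$ for large $K$.

Either arm 1 receives fewer than $T/2$ pulls, or each arm $i$ for which $E_i$ fails receives more than $m$. In both cases there are at least $m\sum_{i\ge2}\mathbf 1\{E_i^c\}$ suboptimal pulls. The regret is at least $xm(K-1)/2\ge xT/32$. ∎

## 6 Conclusion and Future Works

For anchored additive bounds, and for worst-case regret on any dominated product class, designing a $K$-armed policy reduces to designing stopping rules for one arm. The loss is a universal constant.

The results are structural, and we report no experiments. The constants are large, the horizon is an input, and the tests in Theorems 1 and 3 come from an existence argument. One open question is whether a single parameter shared among the arms suffices for non-additive bounds such as the one in Example-2. Another is whether Theorem 1 has an anytime version.

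## References

- Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y.; Munos, R.; and Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *JCSS* 68.
- Burnetas, A., and Katehakis, M. 1996. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17.
- Cohen, S., and Treetanthiploet, T. 2019. Gittins' theorem under uncertainty. arXiv:1907.05689.
- El Karoui, N., and Karatzas, I. 1993. General Gittins index processes in discrete time. *PNAS* 90.
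- Foster, D.; Kakade, S.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gittins, J. 1979. Bandit processes and dynamic allocation indices. *JRSS B* 41.
- Gore, A., and Kalyanakrishnan, S. 2026. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.
- Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Lattimore, T. 2018. Refining the confidence level for optimistic bandit strategies. *JMLR* 19.
- Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Luby, M.; Sinclair, A.; and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47.
- Mukherjee, S.; Naveen, K. P.; Sudarsanam, N.; and Ravindran, B. 2018. Efficient-UCBV: An almost optimal algorithm using variance estimates. *AAAI*.
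- Ramdas, A. 2026. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
- Whittle, P. 1980. Multi-armed bandits and the Gittins index. *JRSS B* 42.

## 7 Appendix

### 7.1 Proof of Lemma 1

For the arm under consideration, write $\zeta_\lambda$ for its two copies of $\tau_\lambda$ in series. Extend this notation to real $\lambda\in(0,1]$ by rounding up to $\Lambda$. An index $g$ then maximizes the integral of the votes over $[0,g]$. Consequently, at least half of any interval $[g',g]$ is running, and at least half of any interval $[g,g']$ has rejected, in Lebesgue measure.

Let $Y=\max_{m<T}(r^*-U_*(m))$, so that $Y\le r^*$.

First consider an arm with $\Delta_i>h$ and $\Delta_i\ge2Y$. If it is pulled at count $m$, then $D=U_i(m)-r_i\ge\Delta_i/2$. The running levels $r_i+v$ with $v\in[D/4,D]$ have measure at least $D/4$. Thus
$$1\le4\int_{\Delta_i/8}^{1-r_i}\mathbf 1\{\zeta_{r_i+v}>m\}\,\frac{dv}v.$$
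Sum over $m$ and use $\mathbb E[\zeta_{r_i+v}]\le2b_i/v$. This gives $\Delta_i\,\mathbb E[z_i(T)\mathbf 1\{\Delta_i\ge2Y\}]\le64b_i$.

All remaining pulls contribute at most $Th+2TY\mathbf 1\{Y>\Delta/2\}$. If $Y>0$, the rejected levels $r^*-v$ of the optimal arm with $v\in[Y/8,7Y/8]$ have measure at least $Y/4$. Hence
$$Y\mathbf 1\{Y>\Delta/2\}\le4\int_{\Delta/16}^{7r^*/8}\mathbf 1\{\zeta_{r^*-v}<T\}\,dv.$$
For $v\ge2h$ in this range, the rounded level is at least $r^*/8$ and lies at least $v/2$ below $r^*$. The integrand then has expectation at most $(2h/v)^2$. The integral therefore has expectation at most $4h$, and the remaining pulls contribute at most $33Th$. ∎

### 7.2 Proof of Lemma 2

This is the classical weak compactness argument for tests. A test is described by the functions $\phi_m=\mathbb P(\tau>m\mid X_1,\dots,X_m)$, which satisfy $1\ge\phi_0\ge\dots\ge\phi_{T-1}\ge0$. Conversely, any such functions define a test by comparison with one uniform random variable.

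Let $\mu$ dominate the model. By the Banach–Alaoglu theorem, these sequences form a convex weak\* compact subset of $\prod_mL^\infty(\mu^{\otimes m})$. Each $\mathbb P_P(\tau>m)$ is a continuous affine function on this set. In particular, costs are lower semicontinuous, so their minima are attained.

By compactness, finitely many of the constraints are already infeasible. Let them be indexed by $F\subseteq\mathcal H$ and $\mathcal L'\subseteq\mathcal L$. The tests meeting the constraints for $F$ form a compact convex set, which contains $\tau\equiv T$. On this set, $\max_{P\in\mathcal L'}\mathbb E_P[f(P,\tau)]$ has a positive minimum. The minimax theorem supplies $\alpha$. ∎

### 7.3 Proof of Lemma 3

Let $C_0=4\sum_{k\ge0}(2k+1)\exp(-k/32)$ and $\kappa=c/C_0$. By Lemma 2, it suffices to rule out a test with

- $\mathbb P_Q(\tau<T)\le1/(8\min(s,y))$ for all high $Q$, and
- $\mathbb P_P(x\tau\le\kappa)\ge1/4$ for all low $P$.

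Given such a test, run independent copies on disjoint rewards. By the end of stage $n=0,1,\dots$, copy $k$ has been given $\lfloor n/k^2\rfloor$ rewards, so at most $2n$ have been used. Reject once, for some $k\ge1$, at least $k/8$ of the first $k$ copies have rejected. Truncate at $T$.

The running averages of the rejection indicators form a reverse martingale. By Doob's inequality, the new test is $s$-valid.

Let $P$ be low. If $xT\le\kappa$, the cost at $P$ is at most $\kappa\le c/2$. Otherwise each copy rejects within $\lfloor\kappa/x\rfloor$ rewards with probability at least $1/4$. Let $k_0$ be the first $k\ge1$ for which at least $k/8$ of the first $k$ copies do so. Hoeffding's inequality gives $\mathbb P(k_0>k)\le\exp(-k/32)$, so $\mathbb E[k_0^2]\le C_0/4$.

The new test ends by stage $k_0^2\lfloor\kappa/x\rfloor$. Its cost at $P$ is thus at most $2\kappa\,\mathbb E[k_0^2]\le c/2$. This contradicts the definition of $c$. ∎

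### 7.4 Proof of Lemma 4

Fix $\lambda\ge\lambda_0$ and parameters $s_i\in[2,\infty]$, to be chosen below. Put $\kappa_i=c_i(\lambda,s_i)/C_0$. If $\kappa_i>0$, take $\alpha_i$ and $F_i$ from Lemma 3. Otherwise let $F_i=\emptyset$, and let $\alpha_i$ be a point mass at a law with mean at most $\lambda+\frac12$. Write $\alpha=\bigotimes_i\alpha_i$. For $Q\in F_i$, let $\alpha^{i,Q}$ be $\alpha$ with its $i$-th factor replaced by the point mass $\delta_Q$.

**One policy for all these priors.** Consider a mixture of these priors, with weight $p_{i,Q}$ on $\alpha^{i,Q}$, and put $p_i=\sum_Qp_{i,Q}$. Define
$$\Pi_i=(1-p_i/2)\,\alpha_i+\tfrac12\sum_Qp_{i,Q}\,\delta_Q.$$
Since $\prod_i(1-p_i/2)\ge1/2$, the product $\bigotimes_i\Pi_i$ is at least one quarter of the mixture. Each mixture therefore has optimal Bayes regret at most $T/40$. By the minimax theorem for finitely many priors, one policy has average regret at most $T/32$ under $\alpha$ and under every $\alpha^{i,Q}$.

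**Tests from the policy.** Let $x_k=\max(\lambda-r_k,0)$ and $W_i(t)=\sum_{k\ne i}x_kz_k(t)$. Let $t_i$ be the first $t\le T$ with
$$W_i(t)/s_i+2\sum_{k\ne i}z_k(t)\ge T,$$
and put $\tau_i=z_i(t_i)$. If there is no such $t$, put $t_i=\infty$ and $\tau_i=T$. This is a test for arm $i$, because the other laws can be drawn from their priors and simulated.

We have $\tau_i\le2z_i(T)$, and at most one $t_i$ is infinite. When $t_i$ is finite, another arm is pulled at that time, so $\tau_i=z_i(t_i-1)$.

Under $\alpha^{i,Q}$, each arm $k\ne i$ has gap at least $x_k+y/2$. A rejection thus incurs regret at least $\min(s_i,y)T/4$, and has probability at most $1/(8\min(s_i,y))$. By Lemma 3,
$$\mathbb P_\alpha(x_i\tau_i>\kappa_i)>3/4\qquad\text{whenever }\kappa_i>0.\tag{6}$$
We now evaluate all the tests on a single run of the policy under $\alpha$.

**(T1).** Take all $s_i=\infty$. For arm $j$, use $F_j=\emptyset$ and the point mass at the given law instead of the choice above. Then $r^*\ge\lambda$, and (6) for $i\ne j$ gives
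$$\tfrac34\sum_{i\ne j}\kappa_i\le2\sum_{i\ne j}\mathbb E_\alpha[x_iz_i(T)]\le T/16.$$

**(T2).** Take all $s_i=2$, and let $k$ be an arm with the largest $t_k$. Then
$$\sum_{i\ne k}x_i\tau_i\le W_k\big(\min(t_k-1,T)\big)<2T.$$
Hence $\sum_{i\in S}\kappa_i\mathbf 1\{x_i\tau_i>\kappa_i\}\le2T+\max_{i\in S}\kappa_i$. Take expectations and use (6).

**(T3).** Take $s_e=2$ and $s_i=s$ for $i\ne e$. Since $\kappa_e>sT$, the event $E=\{x_e\tau_e>sT\}$ has probability above $3/4$. Put $t=\min(t_e-1,T)$. On $E$, either $t_e=\infty$ and $z_e(T)>T/2$, or $x_ez_e(t)>sT$. Both imply $t_i\le t$ for every $i\ne e$. Thus, on $E$,
$$\sum_{i\ne e}x_i\tau_i\le W_e(t)<2T.$$
By (6), each event $E\cap\{x_i\tau_i>\kappa_i\}$ with $\kappa_i>0$ has probability at least $1/2$. Therefore $\sum_{i\ne e}\kappa_i\le4T$. ∎

### 7.5 Proof of Corollary 1

Fix an independent prior. The optimal Bayes regret at horizon $T$ and the optimal $\gamma$-discounted Bayes regret agree up to a constant. In one direction, the first $T$ discount weights are at least $1/3$. In the other, restart a horizon-$T$ policy every $T$ steps and use $\gamma^T\le1/2$.

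We use Gittins' theorem in the form of Whittle (1980); see El Karoui and Karatzas (1993) for general filtrations. For independent arms with expected rewards in $[0,1]$, and with the index measured in reward per step, the optimal discounted reward is
$$\frac1{1-\gamma}\int_0^1\Big(1-\prod_i\mathbb E\big[\gamma^{\theta_i(\lambda)}\big]\Big)d\lambda.$$
Subtract this from $T\,\mathbb E[r^*]=T\int_0^1\big(1-\prod_i\Pi_i(r\le\lambda)\big)d\lambda$. Take the supremum over priors and apply Theorem 3. ∎

### 7.6 Proof of Corollary 2

For $K$ identical models and horizon $T$, testability with a constant $C_1=O(1)$ is equivalent to two conditions on $\lambda\ge\lambda_0$:

- $c(\lambda,\infty)=O(T/K)$ whenever a mean lies in $[\lambda,\lambda+\frac12]$;
- $c(\lambda,2)=O(T/K)$.

The first is (T1). For the second, (T3) gives $c(\lambda,2)\le2C_1T$, and then (T2) gives $c(\lambda,2)\le5C_1T/K$. Conversely, the two conditions imply (T1) and (T2) and make (T3) vacuous.

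By Lemma 4 and the construction in Theorem 3, it remains to transfer tests of cost $O(n)$ between the horizons $n$ and $Kn$, changing the resolution by at most a constant factor. Truncation takes horizon $Kn$ to horizon $n$.

For the other direction, suppose the costs at horizon $n$ are at most $C'n$, with $C'\ge1$, and put $h=8C'$. Replace each 2-valid test by two copies in series, which is 4-valid. Apply majority repetition to every test, counting rejections as successes, and truncate at $Kn$.

If $x\ge h$, a single run fails to reject with probability at most $2C'/x\le1/4$. The repeated test therefore has $x\,\mathbb E[\tau]\le4C'n$. Rejection probabilities at most double. So, for $y\ge h$, the repeated 4-valid test rejects with probability at most $1/2$.

If a mean $\lambda'$ lies in $[\lambda,\lambda+h/2]$, use at level $\lambda$ the repeated $\infty$-valid test for $\lambda'$. For $y\ge h$, it rejects with probability at most $4/y\le h/y$. These are the required tests at resolution $h\epsilon$. ∎
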